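# Graph Neural Tangent Kernel Regression in Almost Linear Time on High-Dimensional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression with a neural tangent kernel (NTK), or with its graph version (GNTK), trains an infinitely wide network by one linear solve. Jiang, Man, Song, Yu and Zhuo lowered the cost of each of the $n^2$ entries of the GNTK matrix. Known sketching methods escape the factor $n^2$ only when the statistical dimension is small.

We show that on high-dimensional data the whole regression costs little more than reading the input. For $n$ points in $\mathbb R^d$, we solve ReLU NTK regression to constant relative error in time $nd+n^{1.76}$, up to a factor $n^\gamma$ for any fixed $\gamma>0$. This is almost linear once $d\ge n^{0.76}$. It needs only an inverse-polynomial ridge or an inverse-polynomial separation of the points.

With a constant ridge, we obtain the same dependence on $n$ and $d$ for the Gaussian kernel, for the GNTK with one aggregation, and for every kernel computed by a small low-degree circuit of sums, products and aggregations. For the ReLU GNTK of arbitrary depth on arbitrary graphs, we reduce the factor $n^2$ to $n^{2-c}$, where $c>0$ does not depend on the depth.

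## 1 Introduction

The NTK [JGH18] turns the training of a wide network into kernel regression, and the GNTK [DHS+19] does the same for graph neural networks. Given $n$ examples with kernel matrix $K$, labels $y$ and a ridge $\lambda\ge0$, one solves $(K+\lambda I)\alpha=y$. With the end-to-end cost of this task in mind, [JMS+22] reduced the time to build $K$ for graphs on $N$ nodes from $O(n^2N^4)$ to $o(n^2N^3)$.

The factor $n^2$ is harder to remove. Random features, tensor sketches and Nyström sampling all write down at least $s_\lambda=\mathrm{tr}[K(K+\lambda I)^{-1}]$ numbers per example. On high-dimensional data, $s_\lambda$ can be $\Theta(n)$ even for $\lambda=1$. These methods then take quadratic time, although the input has only $nd$ numbers. We therefore ask:

> *Can kernel regression be solved in about the time it takes to read the data?*

We show that it can when $d\ge n^{0.76}$. The algorithm has three steps.

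1. We follow the computation of the kernel gate by gate and remove a few dominant directions at each gate. This writes $K$ as a short sum of entrywise products in which one factor has small spectral norm.
2. That small norm lets us sketch the other factor to far fewer than $n$ dimensions. We never form the resulting Kronecker features. We deflate and sketch the two factors in turn, so that only rectangular products of almost linear cost occur.
3. A recursive solver turns the resulting noisy matrix-vector products into a solution.

Our contributions are the following.

- ReLU NTK regression takes almost linear time for $d\ge n^{0.76}$, with or without a ridge (Theorem 5.2).
- With a constant ridge, the same dependence on $n$ and $d$ holds for the Gaussian kernel at any polynomially bounded radius, for the GNTK whose generalization is analyzed in [JMS+22], for kernel circuits, and for constant-depth GNTKs on separated data (Theorem 5.3).
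- ReLU GNTK regression of any depth, on arbitrary graphs, is subquadratic in $n$ with a depth-independent exponent (Theorem 5.4).

## 2 Related work

**Sketching.** Random features [RR07], Nyström sampling [MM17] and tensor sketches [ANW14, AKK+20, SWYZ21, WZ22] replace $K$ by a low-rank matrix. The NTK is treated in [ZHA+21, WZ22]. The closest bound to ours is that of [AKK+20], which embeds the Gaussian kernel in time $\widetilde O(\mathrm{nnz}(X)+ns_\lambda)$ when the data $X$ has polylogarithmic radius. In the worst case this is almost linear only for $d\ge n^{1-o(1)}$. Fast Fourier features appear in [LSS13, MSW26]. We need pairwise independent frequencies, so we give a separate construction.

**Kernel matrix-vector products.** Density estimation gives subquadratic products with nonnegative vectors [BIMW21, SSX25]. For signed vectors, [IKSW25] achieves time $\widetilde O(dn^{1.89})$ if the entries of $K$ sum to $O(n)$. In these bounds $d$ multiplies a superlinear power of $n$. At very high precision, Gaussian kernel regression needs almost quadratic time under the Strong Exponential Time Hypothesis [BIS17].

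**Linear solvers.** Given $K$, the system can be solved to high precision in time $\widetilde O(n^2+s_\lambda^\omega)$ [DMY25]. Our solver is a recursive form of randomized block coordinate descent [LL10, DY24]. Its use of random trees is modeled on [KOSZ13] and on stable splittings [GO12].

**Other ideas we use.** Handling Kronecker features by fast matrix multiplication goes back to correlation search [Val15, KKK18], and rests on the vectorization identity also used in [JMS+22]. Deflating before sketching is the idea of Hutch++ [MMMW21]. Our gate-by-gate projections resemble the hierarchical SVD [Gra10], and we collect their residuals by reverse-mode differentiation [BS83]. Kernel circuits extend the compositional kernels of [DFS16]. Expanding the NTK at $\pm1$ follows [CX21, BB21].

**Notations.** We write $\circ$ for the entrywise product, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|v\|_A^2=v^\top Av$. The principal submatrix on an index set $I$ is $A_I$.

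The number $\Lambda$ is a sufficiently large upper bound on the sizes and inverse accuracies in a statement. The notation $\widehat O(\cdot)$ hides a factor $O(\Lambda^\gamma)$, where $\gamma>0$ is any fixed constant. The algorithm and the degree of $\mathrm{poly}(1/\mu)$ below may depend on $\gamma$. A quantity is *negligible* if it can be made at most $\Lambda^{-C}$ for any fixed $C$. Running times count expected operations on real numbers, with elementary functions and Gaussian samples at unit cost.

## 3 Preliminaries

**Fast matrix multiplication.** Let $\mathcal T_{\rm mat}(a,b,c)$ be the cost of an $a\times b$ by $b\times c$ product. Let $\alpha_{\rm mm}$ be the supremum of all $a$ with $\mathcal T_{\rm mat}(m,m^a,m)=m^{2+o(1)}$. Throughout, we fix
$$\theta\in[2/3,1)\quad\text{with}\quad(1-\theta)/\theta\le\alpha_{\rm mm}.$$
Since $\alpha_{\rm mm}>0.321$ [VXXZ24], we may take $\theta=0.76$. The bound $\alpha_{\rm mm}>0.465$ announced in [Ope26] would allow $\theta=0.683$.

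**Fact 3.1.** Let $m=s^\theta$.

- (a) If $k=O(s^{1-\theta})$, then $\mathcal T_{\rm mat}(k,n,d)=\widehat O((n+m)(d+m))$.
- (b) If $s^{1-\theta}\le k=O(\sqrt s)$, then $\mathcal T_{\rm mat}(k,n,s/k)=\widehat O((n+m)m)$.

Part (a) follows by tiling. For (b), the exponent $\omega(x,y,z)$ of rectangular multiplication is symmetric and convex [LR83]. Hence $\omega(x,\theta,1-x)\le\omega(1-\theta,\theta,\theta)=2\theta$ for $x\in[1-\theta,\theta]$, and we tile again.

**Sketches.** A random linear map $\Pi$ has *variance $\sigma$* if, for all $a,b$, the number $\langle\Pi a,\Pi b\rangle$ has mean $\langle a,b\rangle$ and variance at most $\sigma\|a\|^2\|b\|^2$. By Cauchy–Schwarz, such a map satisfies
$$\mathbb E\big[\|\Pi a\|^2\|\Pi b\|^2\big]\le(1+\sigma)\|a\|^2\|b\|^2.\tag{1}$$

**Fact 3.2** (see [ANW14, AKK+20]). CountSketch with $m$ rows has variance $2/m$ and is applied in linear time. Degree-two TensorSketch from $\mathbb R^m\otimes\mathbb R^m$ to $\mathbb R^m$ has variance $O(1/m)$ and is applied to $a\otimes b$ in time $O(m\log m)$.

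**Fact 3.3** (Range finder). Let $Q$ be an orthonormal basis of the range of $X\Omega$, where $\Omega$ is Gaussian with $2k$ columns. Then $\mathbb E\|(I-QQ^\top)X\|^2=O(\|X\|_F^2/k)$.

By [HMT11, Corollary 10.9], this norm is $O(\sigma_{k+1}(X)+\|X\|_F/\sqrt k)$ except with probability $O(e^{-k})$. It never exceeds $\|X\|_F$, which gives the stated form. We orthonormalize by fast matrix multiplication.

## 4 The kernels revisited

**GNTK.** Define
$$\kappa_0(t)=1-\frac{\arccos t}{\pi},\qquad\kappa_1(t)=t\,\kappa_0(t)+\frac{\sqrt{1-t^2}}{\pi}.$$
Both have nonnegative Taylor coefficients summing to $1$, and $\kappa_1'=\kappa_0$.

The GNTK [DHS+19] maintains two matrices $\Sigma$ and $\mathsf K$ indexed by the nodes of all graphs. Both start as the Gram matrix of the node features in $\mathbb R^d$. Each of $L$ levels performs two operations.

- **Aggregate.** Replace each matrix $X$ by $CXC^\top$. Here $C_{ua}=c_u>0$ if $a$ is $u$ or a neighbor of $u$, and $C_{ua}=0$ otherwise.
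- **Combine.** Apply $R$ ReLU layers. A layer sets $\nu_u=\Sigma_{uu}^{1/2}$ and $t_{uv}=\Sigma_{uv}/(\nu_u\nu_v)$, with $0/0=0$. It then updates $\Sigma_{uv}\leftarrow\nu_u\nu_v\kappa_1(t_{uv})$, followed by $\mathsf K_{uv}\leftarrow\mathsf K_{uv}\kappa_0(t_{uv})+\Sigma_{uv}$.

The **ReadOut** is $K_{ij}=\sum_{u\in G_i,v\in G_j}\mathsf K_{uv}$.

**NTK.** Let $\Sigma_0(t)=\Theta_0(t)=t$, $\Sigma_r=\kappa_1(\Sigma_{r-1})$ and $\Theta_r=\Theta_{r-1}\kappa_0(\Sigma_{r-1})+\Sigma_r$. The NTK with $R$ hidden layers on unit vectors is $\Theta(\langle x,x'\rangle)$, where $\Theta=\Theta_R/(R+1)$. For $L=1$, write the aggregated feature of node $u$ as $\nu_ux_u$ with $\|x_u\|=1$. Then
$$K_{ij}=\sum_{u\in G_i,\,v\in G_j}\nu_u\nu_v\,\Theta_R(\langle x_u,x_v\rangle).\tag{2}$$

**Definition 4.1** (Kernel circuit). Each of $n$ examples has $N$ nodes. Each gate $g$ of a directed acyclic graph computes an $nN\times nN$ matrix $K_g$ in one of four ways.

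- *Input:* the Gram matrix of given vectors in $\mathbb R^d$. Its degree is $1$.
- *Sum:* $K_a+K_b$, of degree $\max(\deg a,\deg b)$.
- *Product:* $K_a\circ K_b$, of degree $\deg a+\deg b$.
- *Aggregation:* $C_gK_aC_g^\top$, of degree $\deg a$. Here $C_g$ is block diagonal, with one given real $N\times N$ block per example.

All given numbers have magnitude at most $\Lambda$. The output $K$ is the last matrix restricted to the first node of each example. We write $S$ for the number of gates and $D$ for the degree of the last gate.

## 5 Regression via deflated Kronecker sketching

We scale so that $K_{ii}\le1$ and $0\le\lambda\le1$. Let $A=K+\lambda I$ and $\alpha^*=A^{-1}y$.

**Definition 5.1.** For $\varepsilon\in(0,1]$, a random vector $\alpha$ is an *$\varepsilon$-solution* if
$$\mathbb E\big[\|\alpha-\alpha^*\|_A^2+\|A\alpha-y\|^2\big]\le\varepsilon^2\,y^\top A^{-1}y.$$

### 5.1 Running time analysis

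In the next two theorems, $m=(n/\varepsilon^2)^\theta$. For constant $\varepsilon$, we have $(n+m)(d+m)=O(nd+n^{1+\theta})$.

**Theorem 5.2** (Main theorem, NTK). Fix $R\ge2$. Let $K$ be the NTK matrix of unit vectors $x_1,\dots,x_n\in\mathbb R^d$. Let $\delta\in[0,1]$ be a known lower bound on their pairwise distances, and suppose $\max(\lambda,\delta)\ge1/\Lambda$. Then an $\varepsilon$-solution can be computed in time $\widehat O((n+m)(d+m))$.

**Theorem 5.3** (Main theorem, graph and general kernels). Suppose $A\succeq\mu I$ for a known $\mu\in(0,1]$, for instance $\mu=\lambda$. Let $\mathcal T(n')=\widehat O((n'+m)(d+m))\,\mathrm{poly}(1/\mu)$. An $\varepsilon$-solution can be computed in the following times.

1. For the Gaussian kernel $e^{-\|x_i-x_j\|^2/2}$ with $\|x_i\|\le\Lambda$: time $\mathcal T(n)$.
2. For the GNTK with $L=1$ and fixed $R\ge1$, on graphs with at most $N$ nodes each and $|E|$ edges in total: time $\mathcal T(nN)+O(|E|d)$.
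3. For a kernel circuit: time $\mathcal T(n)\,\mathrm{poly}(S,D,N)$.
4. For the GNTK with fixed $L$ and $R$, if $|t_{uv}|\le1-\delta$ at every layer for nodes $u,v$ of different graphs: time $\mathcal T(n)\,\mathrm{poly}(N,1/\delta)$.

**Theorem 5.4** (Any depth, any graphs). There is an absolute constant $c>0$ with the following property. For the GNTK with any $L$ and $R$, if $A\succeq\mu I$, then an $\varepsilon$-solution can be computed in time
$$\widehat O(n^{2-c}d)\cdot\mathrm{poly}(N,L,R,1/\mu,1/\varepsilon).$$

All three theorems rest on one primitive. For weights $w\ge0$ with $\sum_iw_i\le1$, let $\mathrm{err}_w(z)=(\mathbb E\sum_iw_iz_i^2)^{1/2}$.

**Definition 5.5.** For $s\ge2$, an *$s$-evaluator* for $K$ takes any $v\in\mathbb R^n$ and weights $w$. It returns $z$ with
$$\mathrm{err}_w(z-Kv)\le s^{-1/2}\|v\|_K+\zeta\|v\|_1,$$
where $\zeta$ is negligible.

This is the accuracy of $s$ random features. We reach it at a cost of about $s^\theta$ per example.

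**Theorem 5.6.** Let $m=s^\theta$. The Gaussian kernel and the NTK with fixed $R\ge1$ have $s$-evaluators running in time $\widehat O((n+m)(d+m))$. So does every kernel circuit with $K_{ii}\le1$, up to a factor $\mathrm{poly}(S,D,N)$ of absolute degree.

*Proof sketch.* At each gate we keep about $k=s^{1-\theta}$ directions exactly, so a product gate sees only about $k^2\le m$ coordinates. The discarded parts give
$$K=(\text{low rank})+\sum_gT_g\circ B_g,$$
up to summation over nodes. Each $T_g$ is explicit, and after normalization its features have covariance of order $1/k$. Sketching $B_g$ to $m$ dimensions therefore causes variance of order $1/(km)=1/s$.

Two explicit factors remain. Multiplying them directly would cost $\mathcal T_{\rm mat}(m,n,m)$, which is too much. Instead we remove $k$ directions from one factor, sketch the other to $s/k$ dimensions, exchange their roles and double $k$. Every product in this loop is covered by Fact 3.1. Full proofs are in Appendices A–D. ∎

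### 5.2 Error analysis

Let $\alpha$ be an $\varepsilon$-solution. By Markov's inequality, the predictor $\sum_i\alpha_iK(G_i,\cdot)$ has two properties with probability at least $0.99$.

- Its kernel norm is at most $(1+10\varepsilon)\|y\|_{A^{-1}}$.
- Its training predictions differ from the exact ones by at most $10\varepsilon\|y\|_{A^{-1}}/\sqrt n$ in root mean square, because $\|K(\alpha-\alpha^*)\|\le\|A\alpha-y\|$.

The Rademacher bound of [BM02] depends on the predictor only through its norm and its training loss. Hence the generalization bound of order $\|y\|_{A^{-1}}/\sqrt n$, which is used in [DHS+19, JMS+22], is preserved with no assumption on the labels. Predictions on a batch of test examples take one more evaluator call, with $v$ extended by zeros.

## 6 Conclusion

In dimension $d\ge n^{0.76}$, regression to constant accuracy takes almost linear time for the NTK, the Gaussian kernel and a broad class of graph kernels. The bounds are asymptotic. They rely on rectangular matrix multiplication, and we do not analyze rounding errors.

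We do not reach almost linear time for smaller $d$, for sparse inputs, or for deep ReLU GNTKs on unseparated data. In the last case we prove only the small polynomial saving of Theorem 5.4.

# Appendix

Appendix A develops the sketching tools. Appendices B, C and D prove Theorem 5.6 for circuits, the Gaussian kernel and the NTK. Appendix E gives the solver and proves Parts 1–3 of Theorem 5.3. Appendix F proves Theorem 5.2. Appendix G proves Part 4 of Theorem 5.3 and Theorem 5.4.

## A Deflation and sketching

In Appendices A–D, $m=s^\theta$. We repeatedly use the inequality
$$\sum_iw_i\|\Psi^\top t_i\|^2\le\Big\|\sum_iw_it_it_i^\top\Big\|\cdot\|\Psi\|_F^2.\tag{3}$$

**Lemma A.1** (Two explicit factors). Let $a_i,b_i$, for $i\in[n]$, be vectors of dimension at most $d'$. Let $v\in\mathbb R^n$ and $w\ge0$. Put $\Psi=\sum_iv_ia_ib_i^\top$ and $\tau=\sum_iw_i\|a_i\|^2\|b_i\|^2$. In time $\widehat O((n+m)(d'+m))$ we can compute $z$ with
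$$\mathbb E\sum_iw_i(z_i-a_i^\top\Psi b_i)^2=O\Big(\frac{\log s}{s}\Big)\,\tau\|\Psi\|_F^2.$$

*Proof.* A step with parameter $k$ works as follows. Apply Fact 3.3 to the matrix with columns $\sqrt{w_i}\|b_i\|a_i$. Put $t_i=(I-QQ^\top)a_i$ and $\Psi_1=\sum_iv_it_ib_i^\top$. Then $\|\Psi_1\|_F\le\|\Psi\|_F$, and
$$a_i^\top\Psi b_i=(Q^\top a_i)^\top(Q^\top\Psi)b_i+t_i^\top\Psi_1b_i.$$
Compute the first term exactly, using $Q^\top\Psi=\sum_iv_i(Q^\top a_i)b_i^\top$. For the second, draw a CountSketch $\Pi$ with $\lceil s/k\rceil$ rows and continue with the pairs $(\Pi b_i,t_i)$, in this order.

The second term is thereby replaced with $\langle\Pi b_i,\Pi\Psi_1^\top t_i\rangle$. The change has mean zero. By (3) and Fact 3.3, its weighted second moment is at most
$$\frac{2k}s\;\mathbb E\Big\|\sum_iw_i\|b_i\|^2t_it_i^\top\Big\|\cdot\|\Psi\|_F^2=O(\tau\|\Psi\|_F^2/s).$$
By (1), the expectation of $\tau\|\Psi\|_F^2$ grows by a factor of at most $1+2k/s$.

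Start at $k=\lceil s^{1-\theta}\rceil$ and double $k$ after each step. Stop once at least two steps are done and the last one had $k\ge\sqrt s$. Both factors then have dimension $O(\sqrt s)$, and we finish exactly. The growth factors multiply to $O(1)$, and the $O(\log s)$ errors are martingale differences. This proves the error bound.

Fact 3.1(a) bounds the cost of the first two steps. Afterwards both dimensions are $O(s/k)$, so Fact 3.1(b) applies. ∎

The next lemma makes residuals flat relative to their own size. We need this because a tiny residual may later be multiplied by a huge factor.

**Lemma A.2** (Relative deflation). Let $p_1,\dots,p_n\in\mathbb R^{d'\times N}$ satisfy $\|p_i\|^2\le2^\ell$. Let $w$ be weights, $k=\lceil s^{1-\theta}\rceil$ and $r\ge1$. In time $\widehat O((n+m)(d'+m))\,\mathrm{poly}(N,r)$ we can compute a matrix $Q$ with at most $2kr$ orthonormal columns, and matrices $W_i\succ0$, such that $t_i=(I-QQ^\top)p_i$ satisfies the following.

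- (a) We have $t_i^\top t_i\preceq W_i$ and $\mathbb E\|\sum_iw_it_iW_i^{-1}t_i^\top\|=O(N/k)$.
- (b) For each $i$, we have $W_i\preceq2(t_i^\top t_i+2^{-\ell}I)$ except with probability $N(2\ell+1)/r$.

*Proof.* Start with $t_i=p_i$. In one round, set $W_i=t_i^\top t_i+2^{-\ell}I$ and take a Cholesky factorization $W_i=F_iF_i^\top$. Apply Fact 3.3 to the matrix with blocks $\sqrt{w_i}\,t_iF_i^{-\top}$, whose squared Frobenius norm is at most $N$. Project the resulting directions out of every $t_i$ and append them to $Q$. They are orthogonal to the earlier columns.

Stop after a uniformly random number of rounds in $[r]$, and return the $W_i$ of the last round. This gives (a).

The matrix $t_i^\top t_i+2^{-\ell}I$ only decreases, and its determinant stays in $[2^{-\ell N},2^{(\ell+1)N}]$. Any round after which the inequality in (b) fails at least halves this determinant. So there are at most $N(2\ell+1)$ such rounds. ∎

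Every gate of a circuit has a natural feature map. A sum gate takes direct sums of features, a product gate takes tensor products, and an aggregation gate takes linear combinations.

**Lemma A.3** (Sketching a circuit). For $\sigma\in(0,1]$, the feature space of the last gate has a sketch of variance $\sigma$ with $O(SD/\sigma)$ rows. It can be applied to all nodes in time $\widehat O(n(d+1/\sigma))\,\mathrm{poly}(S,D,N)$.

*Proof.* We adapt the recursion of [AKK+20], using two rules.

First, a direct sum of maps of variance $\sigma$ has variance $\sigma$, even if the maps are dependent. This follows from the triangle inequality for standard deviations and Cauchy–Schwarz. In particular, it covers $\Pi\otimes I$.

Second, by (1), composing independent maps at most multiplies their values of $1+\sigma$. The same then holds for tensor products of independent maps.

Make a copy $(g,o)$ of each gate for each offset $0\le o\le D-\deg g$. Each copy draws its own randomness, and all sketches have $m'$ rows.

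- An input gate applies CountSketch.
- A sum gate applies CountSketch to the direct sum of $(a,o)$ and $(b,o)$.
- A product gate applies TensorSketch to $(a,o)$ and $(b,o+\deg a)$.
- An aggregation gate reuses the map of $(a,o)$.

Attach the interval $(o,o+\deg g]$ to the copy $(g,o)$. A copy depends only on copies whose intervals lie inside its own. Hence the two arguments of every product are independent.

By induction, a copy of $g$ has variance $\sigma_g$ with $\log(1+\sigma_g)=O(\deg g\cdot\mathrm{height}(g)/m')$. Take $m'=O(SD/\sigma)$. ∎

## B An evaluator for kernel circuits

We describe one *pass*, which succeeds on a random set of good examples, and then repeat it. We may assume that every gate feeds the last gate.

**Forward sweep.** Each gate $g$ receives explicit *head* features with Gram matrix $Y_g$. To compute them, apply the gate's operation to the heads of its children, or take the given vectors at an input gate. Call the result $p_i$ for example $i$. Apply Lemma A.2 with $r=2SN(2\ell+1)$, where $\ell$ is fixed below. The head is $Q^\top p_i$. Let $T_g$ be the Gram matrix of the residuals $t_i$.

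Since $\theta\ge2/3$, all dimensions are at most $d+O(r^2m)$. The matrix $E_g=K_g-Y_g$ equals $T_g$ plus
$$0,\qquad E_a+E_b,\qquad E_a\circ K_b+Y_a\circ E_b,\qquad C_gE_aC_g^\top$$
for input, sum, product and aggregation gates, respectively. In particular, $0\preceq Y_g\preceq K_g$.

**Backward sweep.** For matrices on nodes, define the $n\times n$ matrix
$$[X,B]_{ij}=\sum_{u\in i,\,v\in j}X_{uv}B_{uv}.$$
At the last gate, let $B_{\rm out}=ee^\top$, where $e$ indicates the first node of each example. Every other $B_a$ is the sum of the contributions from the gates $g$ that use $a$.

- A sum gate contributes $B_g$.
- A product gate $K_a\circ K_b$ contributes $B_g\circ K_b$ to $a$ and $B_g\circ Y_a$ to $b$.
- An aggregation gate contributes $C_g^\top B_gC_g$.

Then $[E_g,B_g]$ equals $[T_g,B_g]$ plus the pairing of each child's matrix $E_a$ with the contribution it receives from $g$. Summing over all gates and cancelling gives
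$$K=[Y_{\rm out},B_{\rm out}]+\sum_g[T_g,B_g].\tag{4}$$
Every term is positive semidefinite (PSD). We apply the first one to $v$ exactly.

Treat the heads as inputs. By backward induction, $B_g$ is computed by a circuit of size $O(S)$ and degree at most $D+1-\deg g$. Since $Y_g\preceq K_g$, we can fix $\ell=\mathrm{poly}(S,D)\log\Lambda$ in advance so that $2^\ell$ bounds the traces of all $K_g$ and $B_g$.

Call $i$ *good* if the inequality in Lemma A.2(b) holds at every gate. Each $i$ is good with probability at least $1/2$.

**One term.** Fix $g$. Let $b_i$ be the matrix whose $N$ columns are the features of $B_g$ at the nodes of $i$. Then $[T_g,B_g]$ is the Gram matrix of the matrices $t_ib_i^\top$. By (4), the matrix $\Psi=\sum_iv_it_ib_i^\top$ satisfies $\|\Psi\|_F\le\|v\|_K$.

With $W_i=F_iF_i^\top$, put $\hat t_i=t_iF_i^{-\top}$ and $\hat b_i=b_iF_i$. Then $\hat t_i\hat b_i^\top=t_ib_i^\top$, and the columns $\hat t_u$ have norm at most $1$. For good $i$,
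$$\|\hat b_i\|_F^2=\mathrm{tr}[W_ib_i^\top b_i]\le2[T_g,B_g]_{ii}+2\le4.\tag{5}$$
The entry we want is $\sum_{u\in i}\hat t_u^\top\Psi\hat b_u$.

Sketch the features of $B_g$ by Lemma A.3, with a map $\Pi$ of variance $1/m$. Give each node of a good example $i$ the weight $w_i$, and give all other nodes weight zero. By (3), (5) and Lemma A.2(a), the weighted second moment of the resulting errors at the nodes is at most
$$\frac4m\;\mathbb E\Big\|\sum_iw_i\hat t_i\hat t_i^\top\Big\|\cdot\|v\|_K^2=O(N/s)\,\|v\|_K^2.$$

Now apply Lemma A.1 to the $nN$ pairs $(\hat t_u,\Pi\hat b_u)$ with these weights, giving each node of $i$ the coefficient $v_i$. By (1) and (5), this adds errors of weighted second moment $O(\log s/s)\|v\|_K^2$.

Summing over nodes and gates by Cauchy–Schwarz, the pass returns $z$ with
$$\mathbb E\sum_{i\ \rm good}w_i(z_i-(Kv)_i)^2=O\Big(\frac{S^2N^2\log s}s\Big)\|v\|_K^2.$$

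**Repetition.** Run $\lceil\log_2s\rceil$ independent passes. Each $i$ takes its value from the first pass in which it is good, and takes $0$ if there is none. The latter case has probability at most $1/s$, and $(Kv)_i^2\le\|v\|_K^2$. The total squared error is therefore $O(S^2N^2\log^2s/s)\|v\|_K^2$.

Increasing $s$ by a factor $\mathrm{poly}(S,N,\log s)$ proves Theorem 5.6 for circuits. The time bound follows from the three lemmas of Appendix A. ∎

## C An evaluator for the Gaussian kernel

At a large radius, the Gaussian kernel has no low-degree expansion. It does have a short repeated-squaring description, and we use Fourier features to cut the degree. The next construction imitates a Gaussian by a sum of moment-matching variables, in the spirit of [Kan11].

**Lemma C.1.** There are pairwise independent, identically distributed vectors $\omega_1,\dots,\omega_m\in\mathbb R^d$ with two properties.

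- All products $\langle\omega_j,x\rangle$ with a given $x$ can be computed in time $\widehat O(d+m)$.
- Uniformly over $\|z\|\le2\Lambda$, the difference $|\mathbb E\cos\langle\omega_j,z\rangle-e^{-\|z\|^2/2}|$ is negligible.

*Proof.* Fix a large constant $p$. By [SZ84], a probability measure of full support on an interval has equal-weight quadratures, of every sufficiently large size, for any finite set of continuous integrable functions. So there are a constant $b$ and a function $\psi:\mathbb F_2^b\to\mathbb R$ whose value at a uniform point has the first $p$ moments of $\mathcal N(0,1)$. Near zero, its characteristic function is $\chi(x)=\exp(-x^2/2+O(|x|^{p+1}))$.

Round $m$ up to a power of two and identify $j$ with a vector over $\mathbb F_2$. Let $q=\lceil\Lambda^\gamma\rceil$. For $0\le i\le\lceil\log_2\Lambda\rceil$ and $l\in[q]$, let $c_{il}=c\,2^{-i}q^{-1/2}$, where $c\in[1/2,1]$ makes $\sum c_{il}^2=1$. Define
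$$\omega_j(a)=\sum_{i,l}c_{il}\,\psi(M_{ail}\,j+e_{ail}),\qquad a\in[d].$$
The matrices $M_{ail}$ and vectors $e_{ail}$ are independent and uniform over $\mathbb F_2$, so the $\omega_j$ are pairwise independent.

As a function of $j$, each summand is a combination of $2^b$ Walsh characters. We accumulate their coefficients and apply one Walsh–Hadamard transform. This gives the time bound.

The characteristic function of $\omega_j$ is $\prod_{a,i,l}\chi(c_{il}z_a)$. If $\|z\|\le q^{1/4}$, all arguments have magnitude at most $q^{-1/4}$. The product is then $\exp(-\|z\|^2/2+O(q^{-(p-3)/4}))$.

Otherwise, some $i$ satisfies $q^{1/4}/2<2^{-i}\|z\|\le q^{1/4}$. The factors with this $i$ multiply to $e^{-\Omega(\sqrt q)}$ in magnitude, and the others have magnitude at most $1$. The Gaussian value is also $e^{-\Omega(\sqrt q)}$. Taking $p$ large finishes the proof. ∎

**Decomposition.** Let $J$ be a large constant times $\log\Lambda$. For $0\le h\le J$, let $K_h$ be the Gaussian kernel matrix of the points $2^{(h-J)/2}x_i$. Then $K_J=K$ and $K_h=K_{h-1}\circ K_{h-1}$.

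Let $P_0$ be the Gram matrix of the vectors $e^{-\|z_i\|^2/2}(1,z_i)$, where $z_i=2^{-J/2}x_i$. Then $K_0-P_0$ is PSD, with diagonal at most $4^{-J}\Lambda^4$.

Apply Lemma A.2 to these vectors, and then $J$ more times, each time to the tensor squares of the previous heads. Use $N=1$, $\ell=J$ and $r=2(J+1)(2J+1)$. Each point is then good at all levels with probability at least $1/2$. For $h\ge1$,
$$K_h-Y_h=(K_{h-1}-Y_{h-1})\circ(K_{h-1}+Y_{h-1})+T_h.$$
Writing $B_g$ for the entrywise product of the matrices $K_h+Y_h$ over $g\le h<J$, we obtain
$$K=Y_J+\sum_{g=0}^JT_g\circ B_g+(K_0-P_0)\circ B_0.$$
The entries of the last term are at most $2^{-J}\Lambda^4$, so we drop it.

For good $i$, we have $W_i(B_g)_{ii}\le4$ at level $g$, as in (5). Hence
$$\Delta_g:=\Big\|\sum_{i\ \rm good}w_i(B_g)_{ii}\,t_it_i^\top\Big\|\quad\text{satisfies}\quad\mathbb E\Delta_g=O(1/k).$$

**Cutting the degree.** For each $h$, draw independent frequencies from Lemma C.1. Let $C_{hj}$ have entries $\cos\langle\omega_j,2^{(h-J)/2}(x_i-x_{i'})\rangle$. It is PSD with unit diagonal. Let $\widehat K$ be the decomposition above with each $K_h$ inside $B_g$ replaced by $\frac1m\sum_jC_{hj}$.

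Condition on the heads, and let $\overline K=\mathbb E\widehat K$. This matrix differs negligibly from $K$ in every entry, because we choose the accuracy in Lemma C.1 after $J$.

For fixed $g$, replace the expected factors by the random ones, one at a time. Given the earlier replacements, each step changes the product with $v$ by
$$\frac1m\sum_j(M_j-\mathbb EM_j)v,\qquad M_j=T_g\circ X\circ C_{hj}.$$
Here $X$ is the product of the other factors. It is PSD, and $X_{ii}\le(B_g)_{ii}$.

Write $M_j$ as the Gram matrix of vectors $t_i\otimes c_i$ with $\|c_i\|^2=X_{ii}$. Then (3) gives
$$\sum_{i\ \rm good}w_i(M_jv)_i^2\le\Delta_g\,v^\top M_jv.$$
By pairwise independence, the step has weighted second moment at most $(\Delta_g/m)\,v^\top\overline Kv$ on the good points. Summing the steps, $\widehat Kv$ approximates $\overline Kv$ on those points with squared error $\mathrm{poly}(J)\,v^\top\overline Kv/s$.

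Finally, $\widehat K$ has diagonal at most $1$. It is a circuit of size and degree $O(J)$ on explicit vectors of dimension $O(d+r^2m)$. Apply Appendix B to it, and use $\mathbb E\|v\|_{\widehat K}^2=v^\top\overline Kv$. Repeating the pass as in Appendix B proves Theorem 5.6 for the Gaussian kernel. ∎

## D An evaluator for the ReLU NTK

Evaluators are closed under three operations.

- *Sums.* If $K=\sum_jp_jK_j$ with $p_j\ge0$ and $\sum_jp_j=O(1)$, add the outputs. The errors combine well because $\sum_jp_j\|v\|_{K_j}=O(\|v\|_K)$.
- *Pooling.* If $K'=HKH^\top$ and the rows of $H$ have $\ell_1$ norm at most $1$, run the evaluator for $K$ on $H^\top v$ with weights $\sum_iw_i|H_{iu}|$. Multiply the output by $H$.
- *Perturbation.* Negligible entrywise changes to $K$ only affect $\zeta$.

**Lemma D.1.** Fix $R\ge1$ and write $\Theta(t)=\sum_qa_qt^q$.

- (a) We have $1-\Theta(t)=O(\sqrt{1-t})$ and $a_0>0$. If $R\ge2$, then $a_q=\Omega((q+1)^{-3/2})$ for all $q$.
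- (b) Let $U=\lceil\Lambda^\gamma\rceil$. In time $\Lambda^{O(\gamma)}$ we can compute a sum $\sum_jp_jf_j$ of $O(\log^2\Lambda)$ terms that differs negligibly from $\Theta$ on $[-1,1]$. It has $p_j\ge0$ and $\sum_jp_j=O(1)$.

In (b), $f_0$ is a polynomial of degree at most $u_0=2U$, with nonnegative coefficients and $f_0(1)\le1$. Every other $f_j$ is $e^{-u_j}\cosh(u_jt)$ or $e^{-u_j}\sinh(u_jt)$, with $1\le u_j\le\Lambda^{O(1)}$ and $p_j=O(u_j^{-1/2})$.

*Proof.* On the closed unit disc, $|\kappa_1(t)|<1$ unless $t=1$. Hence $\Theta_R$ is holomorphic near every point of the disc other than $\pm1$.

Near $t=1$, the functions $\kappa_0$ and $\kappa_1$ are holomorphic in $z=\sqrt{1-t}$, with
$$\kappa_0=1-\tfrac{\sqrt2}\pi z+O(z^3),\qquad\kappa_1=1-z^2+O(z^3).$$
By induction, $\Theta_R$ is holomorphic in $z$, and its linear coefficient is $-\frac{\sqrt2}\pi\cdot\frac{R(R+1)}2$.

Near $t=-1$, the functions are holomorphic in $z=\sqrt{1+t}$, with $\kappa_0=\frac{\sqrt2}\pi z+O(z^3)$ and $\kappa_1=O(z^3)$. So the linear coefficient of $\Theta_1$ is $-\frac{\sqrt2}\pi$. Each later layer multiplies it by a number in $(0,1)$.

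Thus, for any fixed $p$, there are constants $c_i^\pm$ such that
$$\Theta(t)-\sum_{i<p}\big[c_i^+(1-t)^{i+1/2}+c_i^-(1+t)^{i+1/2}\big]$$
is $p$ times continuously differentiable on the unit circle. Its Taylor coefficients are therefore $O(q^{-p})$. For $q>\beta$, the coefficient of $t^q$ in $(1-t)^\beta$ is $\Gamma(q-\beta)/(\Gamma(-\beta)\,q!)$. It follows that, for $q\ge p$,
$$a_q=\int_0^\infty\frac{e^{-u}u^q}{q!}\,\phi_{(-1)^q}(u)\,du+O(q^{-p}),\qquad\phi_\pm(u)=\sum_{i<p}\frac{(c_i^+\pm c_i^-)\,u^{-i-3/2}}{\Gamma(-i-1/2)}.\tag{6}$$

If $R\ge2$, then $|c_0^-|<-c_0^+$, so both functions $\phi_\pm(u)$ are $\Theta(u^{-3/2})$ for large $u$. If $R=1$, then $\Theta_1(t)-t$ is even. In that case $\phi_-=0$, while $\phi_+$ behaves as before.

For $R\ge2$, every $a_q$ is positive. Indeed, $\Theta_R$ dominates a positive multiple of $\kappa_1+\kappa_1^2$ coefficientwise, and $\kappa_1$ has positive coefficients in degree $1$ and in all even degrees. Together with (6) and $\kappa_1(0)>0$, this proves (a).

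For (b), subtract from $\Theta$ the function
$$\int_U^\infty e^{-u}\big[\phi_+(u)\cosh(ut)+\phi_-(u)\sinh(ut)\big]\,du.\tag{7}$$
By (6) and Poisson tail bounds, the coefficients of the difference behave as follows.

- For $q\le U/2$, they equal $a_q$ up to $e^{-\Omega(U)}$.
- For $q>U/2$, they are at least $-O(q^{-p})$.
- For $q>2U$, they have magnitude $O(q^{-p})$.

Delete the negative coefficients and those beyond degree $2U$. This changes the function by $O(U^{1-p})$, which is negligible for large $p$. What remains is $p_0f_0$.

Finally, cut off (7) at $u=\Lambda^{O(1)}$. On each dyadic interval $[V,2V]$, apply Gauss–Legendre quadrature with $O(\log\Lambda)$ nodes. The integrand is holomorphic and $O(V^{-3/2})$ on the disc $|u-3V/2|\le V$, uniformly in $t\in[-1,1]$. So the error is negligible. The resulting coefficients are nonnegative and sum to $O(V^{-1/2})$ on that interval. ∎

The polynomial $f_0$ is a circuit of size and degree $O(U)$. Every other $f_j$ is the Gaussian kernel on the points $\pm\sqrt{u_j}\,x_i$, pooled with coefficients $(\frac12,\pm\frac12)$. The closure properties now complete the proof of Theorem 5.6.

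They also cover the GNTK in (2), whose node kernel has an evaluator running in time $\widehat O((nN+m)(d+m))$. Indeed, $1\ge K_{ii}\ge\Theta_R(0)(\sum_{u\in G_i}\nu_u)^2$, so the pooling coefficients have bounded $\ell_1$ norm. ∎

## E Solving with noisy products

**Lemma E.1.** Let $A\succeq\mu I$ and $A_{ii}\le\Gamma\mu$. Suppose that, for any $I$, $v\in\mathbb R^I$ and $\eta\in(0,1]$, a routine $\mathrm{Mul}$ returns $A_Iv+\xi$ with
$$\mathbb E\|\xi\|_{A_I^{-1}}^2\le\eta\|v\|_{A_I}^2.\tag{8}$$

- (a) For fixed $\gamma>0$, we can compute $\alpha$ with $\mathbb E\|\alpha-\alpha^*\|_A^2\le\frac1{16}\|\alpha^*\|_A^2$. The calls to $\mathrm{Mul}$ have $1/\eta=O(n^{2\gamma}\Gamma^2)$, and their index sets have total size $n^{1+\gamma}\Gamma^{O(1/\gamma)}$.
- (b) With $O(\log(n\Gamma/\varepsilon))$ runs of (a), and as many calls with $I=[n]$ and $\eta=\varepsilon^2/25$, we obtain $\mathbb E\|\alpha-\alpha^*\|_A^2\le\varepsilon^2\|\alpha^*\|_A^2$. If these calls satisfy $\mathbb E\|\xi\|^2\le\eta\mu\|v\|_A^2$, then also $\mathbb E\|A\alpha-y\|^2\le\varepsilon^2\mu\|\alpha^*\|_A^2$.

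*Proof.* (a) Let $b=\lceil n^\gamma\rceil$, $p=1/(2b\Gamma)$ and $\eta=p^2/400$. To solve a system on $I$, start at $\alpha=0$ and repeat the following step $\lceil8/p\rceil$ times.

1. Compute $r=y-\mathrm{Mul}(\alpha)$.
2. If $|I|\le b$, add $r/(b\Gamma\mu)$ to $\alpha$.
3. Otherwise, draw $h=\lceil|I|/b\rceil$ uniform indices, forming a set $I'$. Recursively solve $A_{I'}x=r_{I'}$ and add $x$ to $\alpha$.

We use induction on $|I|$. In this part, norms and inner products are those of $A_I$. Let $e=\alpha^*-\alpha$ and write $r=A_I(e+f)$. Then $\mathbb E\|f\|^2\le\eta\|\alpha\|^2$.

If $|I|\le b$, the eigenvalues of $A_I/(b\Gamma\mu)$ lie in $[2p,1]$. In root mean square, the new error is at most $(1-2p)\|e\|+\frac p{20}(\|e\|+\|\alpha^*\|)$. The final error is thus below $\|\alpha^*\|/4$.

Otherwise, let $P$ be the $A_I$-orthogonal projection onto the vectors supported on $I'$. Let $\tilde e$ be the unbiased estimate of $e$ built from the $h$ sampled coordinates. Then
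$$\mathbb E\|\tilde e\|^2\le\|e\|^2+b\sum_iA_{ii}e_i^2\le\|e\|^2/p.$$
Since $\|e\|^2=\mathbb E\langle Pe,\tilde e\rangle$, Cauchy–Schwarz gives $\mathbb E\|Pe\|^2\ge p\|e\|^2$.

By induction, $x=P(e+f)+g$, where $g$ is supported on $I'$ and $\mathbb E\|g\|^2\le\frac1{16}\mathbb E\|P(e+f)\|^2$. The new error $e'$ therefore satisfies
$$\begin{aligned}\mathbb E\|e'\|^2&=\|e\|^2-\mathbb E\|Pe\|^2+\mathbb E\|Pf+g\|^2\\&\le(1-\tfrac34p)\|e\|^2+3\,\mathbb E\|f\|^2\\&\le(1-\tfrac p2)\|e\|^2+0.015\,p\,\|\alpha^*\|^2.\end{aligned}$$
The final squared error is at most $(\exp(-4)+0.03)\|\alpha^*\|^2\le\|\alpha^*\|^2/16$.

The recursion has depth at most $1/\gamma$. The products at depth $j$ have total size $nb\cdot O(\Gamma)^{j+1}$, which gives the cost.

(b) Set $r_0=y$. Obtain $x_j$ from (a) with right-hand side $r_{j-1}$, and put $r_j=r_{j-1}-\mathrm{Mul}(x_j)$. In root mean square,
$$\|x_j\|_A\le\tfrac54\|r_{j-1}\|_{A^{-1}},\qquad\|r_j\|_{A^{-1}}\le\tfrac12\|r_{j-1}\|_{A^{-1}}.$$
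For $\alpha=\sum_{j\le t}x_j$, we have $y-A\alpha=r_t+\sum_j\xi_j$. The noise terms total at most $\frac\varepsilon2\|y\|_{A^{-1}}$ in the $A^{-1}$ norm. Under the stronger hypothesis, they total at most $\frac\varepsilon2\sqrt\mu\,\|y\|_{A^{-1}}$ in the Euclidean norm. Since $\|A\|\le n\Gamma\mu$, the term $r_t$ is small enough for $t=O(\log(n\Gamma/\varepsilon))$. ∎

**Proof of Theorem 5.3, Parts 1–3.** Take $\Gamma=2/\mu$. On a block $I$, use an evaluator with uniform weights and $s=4|I|/(\eta\mu)$. For small enough $\zeta$, it gives $\mathbb E\|\xi\|^2\le\eta\mu\|v\|_{A_I}^2$, which implies (8).

For the Gaussian kernel, a call in Lemma E.1(a) costs $|I|\cdot\widehat O(d+n^\theta)/(\eta\mu)^2$. A call in (b) costs $\mathcal T(n)$. The other two kernels incur the factors stated in Theorem 5.6 and Appendix D. Aggregating the features in Part 2 takes time $O((|E|+nN)d)$. Rescaling $\gamma$ and $\varepsilon$ finishes the proof. ∎

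## F Removing the ridge for the NTK

We now prove Theorem 5.2. We reduce it to polylogarithmically many well-conditioned systems, whose variables are the edges of a random tree.

**Lemma F.1.** In time $\widehat O(nd)$ we can sample an invertible matrix $B$ with the following properties. Its columns are $\mathbf e_1$ and $n-1$ vectors of the form
$$(\mathbf e_i-\mathbf e_{i'})\big/\sqrt{\|x_i-x_{i'}\|+\lambda}.$$
Each column has $A$-norm $O(1)$. For every fixed $v$, we have $\mathbb E\|B^{-1}v\|^2\le\Gamma\|v\|_A^2$, where $\Gamma=\mathrm{poly}\log\Lambda$.

*Proof.* Let $h_j=2^{-j}$ and $J=\lceil\log_2(1/\max(\lambda,\delta))\rceil$. For each level $0\le j\le J$, draw $k=O(\log\Lambda)$ hash functions $\lfloor\langle g,x\rangle/h_j+\beta\rfloor$, with $g$ Gaussian and $\beta$ uniform in $[0,1]$.

The cells of level $j$ are the classes of points that agree on all hashes of levels at most $j$. Add a single root cell above level $0$, and singletons at level $J+1$. Let $P_j$ be the $0/1$ matrix of pairs that share a cell at level $j$.

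For each cell $C$ with parent $C'$ and $\min C\ne\min C'$, take the column with $i=\min C$ and $i'=\min C'$. Each index other than $1$ occurs exactly once as $i$, so $B$ is triangular and invertible. The norm bound follows from Lemma D.1(a). Writing $v(C)=\sum_{i\in C}v_i$, telescoping gives
$$\|B^{-1}v\|^2=\Big(\sum_iv_i\Big)^2+\sum_Cv(C)^2\big(\|x_{\min C}-x_{\min C'}\|+\lambda\big),\tag{9}$$
where the sum is over the cells that supply a column.

One hash of width $h\le1$ collides on two points with inner product $t$ with probability
$$\mathbb E\Big(1-\frac{|\langle g,x-x'\rangle|}h\Big)_+=\int_{\mathbb R}e^{-u^2(1-t)}\,\frac{1-\cos hu}{\pi hu^2}\,du.$$
This is a probability generating function in $t$. For $q\ge1$, its $q$-th coefficient is at most $\frac2{\pi h}\Gamma(q-\frac12)/q!$. So all its coefficients are $O(h^{-1}(q+1)^{-3/2})$.

If a sum of $k'$ independent variables equals $q$, then one of them is at least $q/k'$. A product of $k'$ such functions therefore has coefficients $O(k'^{5/2}h^{-1}(q+1)^{-3/2})$, where $h$ is the smallest width. By Lemma D.1(a) and the Schur product theorem,
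$$h_j\,\mathbb EP_j\preceq\Gamma_1K\quad\text{for }j\le J,\qquad\Gamma_1=\mathrm{poly}\log\Lambda.$$

Points at distance at least $h_j$ share a level-$j$ cell with probability at most $2^{-k}$. If $\delta\ge\lambda$, this gives $\mathbb EP_J\succeq I/2$. Otherwise $h_J\le\lambda$. In both cases,
$$h_JI\preceq2\Gamma_1A.\tag{10}$$

Except with negligible probability, every cell of level $j\le J$ has diameter at most $h_j$. In that event, level $j$ contributes at most $6h_j\,v^\top P_jv$ to (9), for all $j\le J+1$. In the exceptional event, (9) is $O(n^2)\|v\|^2$, and (10) absorbs its contribution. Finally, $(\sum_iv_i)^2\le\|v\|_K^2/a_0$. ∎

By (10), $A\succeq\Lambda^{-O(1)}I$. Negligible multiples of $\|v\|_1$ can therefore be ignored below.

**Lemma F.2.** Let $B_I$ be a set of columns of $B$, and let $v$ be supported on the points they touch. Let $\eta\in(0,1]$ and $m'=(|I|/\eta)^\theta$. In time $\widehat O((|I|+m')(d+m'))$ we can compute $B_I^\top Av+\xi$ with $\mathbb E\|\xi\|^2\le\eta\|v\|_A^2$.

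*Proof.* We compute the ridge term exactly. The column $\mathbf e_1$ needs one ordinary evaluation. For the other columns, use Lemma D.1(b). Put
$$g_j(x)=\sum_iv_if_j(\langle x_i,x\rangle),\qquad F_j^2=\sum_iv_ig_j(x_i).$$
Then $\sum_jp_jF_j^2\le2\|v\|_A^2$. We must estimate $g_j(x)-g_j(x')$ for pairs of points at angle $\varphi_0$. Let $h=u_j^{-1/2}$.

If $\varphi_0\ge h$, we subtract estimates of the two values.

If $\varphi_0<h$, parametrize the great circle through $x$ and $x'$ as $x(\varphi)$, with $x(0)=x$. For complex $\varphi$, we have $|\langle x_i,x(\varphi)\rangle|\le\cosh(\mathrm{Im}\,\varphi)$. Hence $|g_j(x(\varphi))|=O(\|v\|_1)$ on the strip $|\mathrm{Im}\,\varphi|\le h$. Interpolation at $q=O(\log\Lambda)$ Chebyshev nodes of $[-h,h]$ then has negligible error.

The Lebesgue constant of these nodes is $O(q)$. By Markov's inequality for polynomials, the desired difference is thus, up to negligible error, a combination of the $q$ node values with coefficients of $\ell_1$ norm $O(q^3\varphi_0/h)$.

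The column's normalization is $O(\varphi_0^{-1/2})$. In both cases, the normalized coefficients therefore have $\ell_1$ norm $O(q^3u_j^{1/4})$.

Evaluate $g_j$ at all $O(|I|q)$ required points with one $s$-evaluator, extending $v$ by zeros. Since $p_j\sqrt{u_j}=\widehat O(1)$, the term $p_jg_j$ contributes total squared error
$$\widehat O(|I|/s)\,p_j^2\sqrt{u_j}\,F_j^2=\widehat O(|I|/s)\,p_jF_j^2.$$
Sum over the $O(\log^2\Lambda)$ terms and take $s=\widehat O(|I|/\eta)$. ∎

**Proof of Theorem 5.2.** Start at $\alpha=0$ and repeat the following step.

1. Sample $B$ and let $M=B^\top AB+I$.
2. Use Lemma F.2 to compute $r=B^\top(y-A\alpha)+\xi$, with $\mathbb E\|\xi\|^2\le\eta\|\alpha\|_A^2$.
3. Solve $Mc=r$ by Lemma E.1(a), and add $Bc$ to $\alpha$.

Here $M\succeq I$ and $M_{ii}=O(1)$. Lemma F.2 supplies the products with its principal submatrices, since $\|B_Ic\|_A\le\|c\|_{M_I}$. So Step 3 takes time $\widehat O(n(d+n^\theta))$.

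Let $e=\alpha^*-\alpha$ and $c^*=M^{-1}B^\top Ae$. For every $c$,
$$\|e-Bc\|_A^2+\|c\|^2=\|e\|_A^2-\|c^*\|_M^2+\|c-c^*\|_M^2.$$
Substituting $c=B^{-1}e/(1+\Gamma)$ and using Lemma F.1 gives $\mathbb E\|c^*\|_M^2\ge\|e\|_A^2/(1+\Gamma)$. The computed vector $c$ satisfies
$$\mathbb E\|c-c^*\|_M^2\le\tfrac18\,\mathbb E\|c^*\|_M^2+4\eta\|\alpha\|_A^2.$$
The new error $e'$ therefore satisfies
$$\mathbb E\|e'\|_A^2\le\Big(1-\frac7{8(1+\Gamma)}+8\eta\Big)\|e\|_A^2+8\eta\|\alpha^*\|_A^2.$$
With $\eta=\varepsilon^2/(100(1+\Gamma))$, we reach $\mathbb E\|e\|_A^2\le\varepsilon^2\|\alpha^*\|_A^2$ after $O(\Gamma\log(2/\varepsilon))$ steps.

It remains to reduce the Euclidean residual. All the following bounds are in root mean square. Use Theorem 5.6 to compute $r=Ae+\xi$ with $\|\xi\|\le\varepsilon\|\alpha\|_A$. Then $\|r\|_{(A+I)^{-1}}=O(\varepsilon)\|\alpha^*\|_A$.

Solve $(A+I)x=r$ by Lemma E.1(b) with constant accuracy, leaving a residual $r'$. Both $\|x\|_{A+I}$ and $\|r'\|$ are $O(\varepsilon)\|\alpha^*\|_A$. Since
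$$y-A(\alpha+x)=r'+x-\xi,$$
the vector $\alpha+x$ is an $O(\varepsilon)$-solution. ∎

## G Deep graph kernels

We first control how aggregation amplifies errors. Let $J=LR$, and treat ReadOut as a final aggregation. The first aggregation is applied directly to the input features.

**Lemma G.1.** Consider an aggregation after the $j$-th ReLU layer, and let $\nu'$ denote the new norms. Then
$$\Big(\sum_aC_{ua}\nu_a\Big)^2\le\beta_j\,\nu_u'^{\,2},\qquad\text{where }\beta_j\le\pi\text{ and }\prod_j\beta_j=O(1).$$
Consequently, if $X\succeq0$ and $X_{aa}\le x\Sigma_{aa}$ for all $a$, the same holds after the aggregation with $x$ replaced by $\beta_jx$.

*Proof.* After any ReLU layer, $\Sigma\succeq\nu\nu^\top/\pi$, because $\kappa_1(0)=1/\pi$. This gives $\beta_j\le\pi$.

Also $\Sigma_{uv}\ge\tau_j\nu_u\nu_v$, where $\tau_1=0$ and $\tau_{j+1}=\kappa_1(\tau_j)$. Nonnegative aggregation preserves this inequality, so $\beta_j\le1/\tau_j$. Since $\kappa_1(1-x)\ge1-x+\Omega(x^{3/2})$, we have $1-\tau_j=O(j^{-2})$. The product therefore converges. ∎

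All norms $\nu_u$ can be computed in time $nd\cdot\mathrm{poly}(N,J)$, and one kernel entry in time $d\cdot\mathrm{poly}(N,J)$. Divide the rows and columns of $\Sigma$ and $\mathsf K$ by these norms. The input features then have norm at most $1$, and all later aggregation coefficients are at most $\sqrt\pi$. Thus replacing $\kappa_0$ and $\kappa_1$ by Taylor polynomials, while keeping the exact norms, gives a kernel circuit.

**Proof of Theorem 5.3, Part 4.** Truncate both series at degree $q=O(\delta^{-1}\log\Lambda)$. This gives a circuit $K'$ of size and degree $q^{O(J)}$. By the Schur product theorem, $0\preceq K'\preceq K$.

Consider a pair of distinct graphs. By Lemma G.1, an aggregation multiplies the normalized entrywise errors by at most $\pi$. A ReLU layer multiplies them by $O(\delta^{-1/2})$ and adds $O((1-\delta/2)^q)$. Hence $K-K'$ is negligible off the diagonal.

Compute its diagonal exactly, apply Theorem 5.6 to $K'$, and proceed as in Appendix E. ∎

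**Proof of Theorem 5.4.** For $\rho\in(0,1]$, define a damped kernel $K^\rho$. Keep the exact norms, multiply the input Gram matrix by $\rho$, and replace each $\kappa_i(t)$ by $\kappa_i(t)-(1-\rho)\kappa_i(0)$. Every matrix in the recursion is then a power series in $\rho$ with PSD coefficients and no constant term. In particular,
$$K^\rho=\sum_{j\ge1}\rho^jK^{[j]},\qquad K=\sum_{j\ge1}K^{[j]}.$$

*The damped part.* The terms with $j>D=O(\log\Lambda/(1-\rho))$ contribute negligibly to $K^\rho$. The other terms involve only the first $D$ powers in each $\kappa_i$. Splitting every gate according to its power of $\rho$ computes them by a circuit of degree $D$ and size $\mathrm{poly}(J,D)$. Theorem 5.6 applies to this circuit.

*The remainder.* Let $x_1,x_2,x_3$ bound the diagonals of the PSD matrices $\Sigma-\Sigma^\rho$, $\mathsf K$ and $\mathsf K-\mathsf K^\rho$, relative to the diagonal of $\Sigma$. Before the first ReLU layer, they equal $1-\rho$, $1$ and $1-\rho$.

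We have $1-\kappa_1(1-x)\le x$ and $1-\kappa_0(1-x)\le\sqrt x$. So a ReLU layer gives
$$x_1'\le x_1+(1-\rho),\qquad x_2'\le x_2+1,\qquad x_3'\le x_3+x_2\big(\sqrt{x_1}+1-\rho\big)+x_1'.$$
By Lemma G.1, all aggregations together cost a constant factor. Also $\mathsf K\succeq\Sigma$ and $K_{ii}\le1$. Hence $E=K-K^\rho$ satisfies
$$0\preceq E\preceq A,\qquad E_{ii}\le\tau=O\big(J^3\sqrt{1-\rho}\big).$$
Each entry of $E$ can be computed in time $d\cdot\mathrm{poly}(N,J)$.

To multiply by $E_I$, keep each coordinate of $v$ independently with probability $p=\min(1,4\tau/(\eta\mu))$. Divide the kept coordinates by $p$ to obtain $\tilde v$. Then
$$\mathbb E\|E_I(\tilde v-v)\|_{A_I^{-1}}^2\le\mathbb E\|\tilde v-v\|_{E_I}^2\le\Big(\frac1p-1\Big)\tau\|v\|^2\le\frac\eta4\|v\|_{A_I}^2.$$
This uses $p|I|^2$ entries in expectation. Together with the evaluator for the damped part, it gives (8).

*Parameters.* Set $1-\rho=n^{-4c}$. Apply Lemma E.1 with $\gamma=c/3$ and accuracy $\varepsilon_0=\varepsilon n^{-c/2}/2$. Up to a factor $\mathrm{poly}(N,J,1/\mu,1/\varepsilon)$, the costs are as follows.

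- The sampled entries cost $\widehat O(n^{2-c}d)$.
- The circuit costs $\widehat O(n^{1+\theta+O(c)}d)$, where the constant in $O(c)$ is absolute.

Since $\theta<1$, the first cost dominates for a small absolute constant $c$.

*The Euclidean residual.* Finish with exact coordinate descent on uniformly random coordinates. Stop after a uniformly random number of steps below $\lceil n^{1-c}\rceil$. Each step reads one row of $A$. It never increases $\|\alpha-\alpha^*\|_A^2$, and it lowers this quantity by at least $\|A\alpha-y\|^2/(2n)$ in expectation. Therefore
$$\mathbb E\|A\alpha-y\|^2\le2n^c\varepsilon_0^2\,\|\alpha^*\|_A^2.$$
Since $(2n^c+1)\varepsilon_0^2\le\varepsilon^2$, the result is an $\varepsilon$-solution. ∎
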